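# The price of bandit feedback for proper online learning of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *proper* online learner commits to a member of the target class before each round. We ask what bandit feedback costs such a learner on the class that is extremal for unrestricted learners, the linear functions of $n$ variables over a field with $q=p^r$ elements. With full feedback, a proper learner makes $n$ mistakes. With bandit feedback, an unrestricted learner makes at most $nq\ln q$. We show that, with both restrictions, the optimal mistake bound is polynomially equivalent to

$$R=\binom{n+p-1}{n}^{r}$$

for every finite field and every dimension. It is $R^{1-o(1)}$ as $n/p\to\infty$, uniformly in $r$, and it is exactly $R-1=q^{\log_2(n+1)}-1$ when $q$ and $n+1$ are powers of two. Over large prime fields it is $q^{(n+1)/2+o(1)}$ for each fixed $n$. We also find the exact worst-case price of bandit feedback for proper learning of arbitrary classes.

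**Keywords:** Mistake bounds, bandit feedback, proper learning, equivalence queries, finite fields.

## 1. Introduction

A learner in the mistake-bound model can be restricted in the feedback it receives and in the hypotheses it uses. This paper is about how the two restrictions interact.

Let $F$ be a set of functions from a set $X$ to a set of $k$ labels, and let $f\in F$ be an unknown target. In round $t$, a deterministic *proper* algorithm

- chooses $h_t\in F$,
- is shown $x_t\in X$ and predicts $h_t(x_t)$, and
- is told $f(x_t)$ in the *standard model*, or only whether it was right in the *bandit model*.

Let $\mathrm{prop}_{\rm std}(F)$ and $\mathrm{prop}_{\rm bandit}(F)$ be the best worst-case mistake bounds of such algorithms. Let $\mathrm{opt}_{\rm std}(F)$ and $\mathrm{opt}_{\rm bandit}(F)$ be the corresponding bounds when $h_t$ may be any function.

Sharpening a result of Auer and Long (1999), Long (2020) proved that

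$$\mathrm{opt}_{\rm bandit}(F)\le(1+o(1))(k\ln k)\,\mathrm{opt}_{\rm std}(F),$$

and that linear functions over a prime field asymptotically attain this bound. (Geneson (2021) corrected a step in the lower bound.)

For linear functions, properness costs nothing in the standard model, since Gaussian elimination is optimal. The natural bandit algorithm, however, takes a plurality vote among the surviving linear functions, and this vote need not be linear. Can a bandit learner do nearly as well with linear hypotheses?

We show that it cannot, and that the loss depends on the arithmetic of the labels. Suppose that there are $n=2^j-1$ variables and $q$ labels. The optimal proper bandit bound is

$$q^{\,j}-1\quad\text{if $q$ is a power of two},\qquad\qquad q^{\,2^{j-1}+o(1)}\quad\text{if $q$ is a large prime}.$$

In both cases, lifting either restriction brings the bound down to at most $nq\ln q$. Our main theorem determines the proper bandit bound up to a constant power for all fields and dimensions. It gives the sharp power whenever the dimension is large compared with the characteristic, however large the field is.

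**Previous work.** Proper mistake-bounded learning corresponds to learning from equivalence queries (Angluin, 1988), and our adversary follows the approximate fingerprint method (Angluin, 1990). Braverman et al. (2026) introduced equivalence queries with bandit feedback. For finite classes they obtained $O(\mathrm{opt}_{\rm std}(F)\,k\log k)$ expected queries when counterexamples are chosen by a rule that is symmetric in the hypothesis and the target, and they matched this using linear functions. Our bounds apply to their model with unrestricted counterexamples. The usual hard class for unrestricted counterexamples, the singletons, is equally hard under both kinds of feedback, so it does not measure the price of bandit feedback. Filmus et al. (2024) determined the order of that price for randomized improper learners.

Our upper bounds for linear functions adapt classical tools. The quantity $R$ comes from the $p$-rank of the point–hyperplane incidence matrix (Smith, 1969). This rank argument has been applied to partial ovoids (Blokhuis and Moorhouse, 1995) and to linear disequations (Friedl et al., 2003). The exponent $(n+1)/2$ occurs in the bound of Bruen and Thas (1982) on minimal hyperplane covers.

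Our lower bounds use point sets related to matching vector families (Dvir et al., 2011), where constant-weight vectors and convex sets of lattice points are standard, and to Nikodym sets (Hunter et al., 2026). The set used in characteristic two is an affine form of the partial ovoids of Cossidente and King (2004). For large primes we combine the spheres of Behrend (1946) with the number field method of Pohoata (2026), who found induced point–line matchings of size $p^{3/2-\varepsilon}$ for a positive proportion of primes $p$.

To pass from prime fields to all fields, we use interpolation on curves (Chudnovsky and Chudnovsky, 1988), as in the multiplication embeddings of Block et al. (2018) and Cascudo et al. (2018). Those embeddings pack at most about $r/2$ products over $\mathbb F_p$ into one product over $\mathbb F_{p^r}$, which would lose half of our exponent. We show that an inner product of bounded length can hold $(1-\varepsilon)r$ products.

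## 2. Preliminaries and main results

### 2.1 Definitions

Throughout, $p$ is prime and $q=p^r$. Let $F_L(q,n)$ consist of the functions $\mathbf x\mapsto\mathbf x\cdot\mathbf a$ on $\mathbb F_q^n$. We identify each function with its coefficient vector $\mathbf a$. Define

$$N(q,n)=1+\mathrm{prop}_{\rm bandit}(F_L(q,n)),\qquad R(q,n)=\binom{n+p-1}{n}^r .$$

### 2.2 Results

Our main result covers every finite field.

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $q$ and all $n\ge1$,*

$$R(q,n)^c\le N(q,n)\le R(q,n).$$

*Moreover:*

*(a) As $y=n/(p-1)$ tends to infinity, uniformly in $p$ and $r$,*

$$\frac{\ln N(q,n)}{\ln R(q,n)}=1-O\!\left(\frac{\ln\ln y}{\ln y}\right).$$

*(b) If $q$ and $n+1$ are powers of two, then $N(q,n)=R(q,n)=q^{\log_2(n+1)}$.*

The value of $c$ given by our proof is very small. The next theorem implies that $c$ cannot exceed $1/2$, because $R(p,n)=\Theta(p^n)$ for fixed $n$.

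**Theorem 2** *For fixed $p$ and $n\to\infty$,*

$$N(p,n)=(1+o(1))\,\frac{n^{p-1}}{(p-1)!}.$$

*For fixed $n$ and primes $p\to\infty$,*

$$N(p,n)=p^{(n+1)/2+o(1)}.$$

For comparison, here is the worst case over all classes.

**Theorem 3** *For $k\ge2$ and $M\ge1$, the maximum of $\mathrm{prop}_{\rm bandit}(F)$ over classes $F$ with $k$ labels and $\mathrm{prop}_{\rm std}(F)=M$ is $\sum_{j=1}^M(k-1)^j$.*

### 2.3 The linear case

We have $\mathrm{prop}_{\rm std}(F_L(q,n))=n$. A consistent linear hypothesis can err only outside the span of the earlier inputs, and the coordinate vectors force $n$ mistakes.

In the bandit model, a mistake by $\mathbf a$ on $\mathbf x$ excludes the hyperplane $\{\mathbf z:\mathbf x\cdot\mathbf z=\mathbf x\cdot\mathbf a\}$. Thus the learner names a point, and the adversary deletes a hyperplane through it.

Let $U$ be the $\mathbb F_q$-span of the functions $\prod_{i=0}^{r-1}\mu_i(\mathbf z)^{p^i}$ on $\mathbb F_q^n$, where each $\mu_i$ is a monomial of degree at most $p-1$. There are $\binom{n+p-1}{n}$ such monomials. The indicator of the equation $\mathbf x\cdot\mathbf z=b$ is

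$$1-(\mathbf x\cdot\mathbf z-b)^{q-1}=1-\prod_{i=0}^{r-1}\left((\mathbf x\cdot\mathbf z-b)^{p-1}\right)^{p^i}.$$

Since taking $p$th powers is additive, we obtain the classical fact that

$$\dim U\le R(q,n),\quad\text{and $U$ contains $1$ and the indicator of every hyperplane.}\tag{1}$$

Counting monomials also shows that $R(q,n)$ is increasing in $n$, that $R(q,1)=q$, and that

$$R(q,n+n')\le R(q,n)\,R(q,n').\tag{2}$$

## 3. Lower bounds

Call $S\subseteq\mathbb F_q^n$ *elusive* if, for every $\mathbf a\in\mathbb F_q^n$, there is an $\mathbf x$ such that at most one $\mathbf z\in S$ satisfies $\mathbf x\cdot\mathbf z=\mathbf x\cdot\mathbf a$. We call such an $\mathbf x$ a *reply* to $\mathbf a$. Points outside $S$ also need replies, since the learner may propose them.

Let $\sigma(q,n)$ be the largest size of an elusive set. We have $\sigma(q,1)=q$, and padding with zeros shows that $\sigma(q,n)$ is nondecreasing in $n$.

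**Lemma 4** $N(q,n)\ge\sigma(q,n)$.

**Proof:** Let $S$ be elusive. For $|S|-1$ rounds, the adversary presents a reply to the current hypothesis and reports a mistake. Each round excludes at most one member of $S$, so some member is consistent with all of the reports. ∎

We begin with prime fields.

**Lemma 5** *We have $\sigma(p,n)\ge\binom nw$ for all $1\le w\le\min(n,p-1)$. Also, $\sigma(p,n)\ge R(p,n)^{1/18}$.*

**Proof:** For the first claim, let $S$ be the set of vectors in $\{0,1\}^n$ with exactly $w$ ones. There are three cases.

- If some $a_i\notin\{0,1\}$, reply with the $i$th coordinate vector.
- If $\mathbf a\in\{0,1\}^n$ has fewer than $w$ ones, reply with the all-ones vector.
- Otherwise, reply with the indicator $\mathbf x$ of $w$ positions where $\mathbf a$ is $1$.

Recall that $w<p$. In the first two cases no member of $S$ agrees with $\mathbf a$ on the reply. In the third, only $\mathbf z=\mathbf x$ does.

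For the second claim we need one more construction. Let $m\ge1$, let $L=\lceil\sqrt{p/m}\,\rceil\le p$, and let $T=\{(t,t^2):0\le t<L\}\subseteq\mathbb F_p^2$. We check that $T^m$ is elusive.

Suppose that one of the $m$ coordinate pairs of $\mathbf a$ lies outside $T$. One of the $p+1$ lines through that pair misses $T$, and its normal vector gives a reply. Otherwise $\mathbf a=(s_i,s_i^2)_{i\le m}\in T^m$, and we take $\mathbf x=(-2s_i,1)_{i\le m}$. For $\mathbf z=(t_i,t_i^2)_{i\le m}\in T^m$,

$$\mathbf x\cdot(\mathbf z-\mathbf a)=\sum_i(t_i-s_i)^2 .$$

As an integer, this sum is at most $m(L-1)^2<p$, so it vanishes modulo $p$ only if $\mathbf z=\mathbf a$. Hence $\sigma(p,2m)\ge(p/m)^{m/2}$.

The second claim is immediate for $n=1$. For $2\le n\le p$, taking $m=\lfloor n/2\rfloor$ gives

$$\ln\sigma(p,n)\ge\frac n6\ln\frac{2p}n,\qquad\text{while}\qquad\ln R(p,n)\le n\ln\frac{2ep}n\le3n\ln\frac{2p}n .$$

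For $n>p$, the first claim with $w=\lfloor p/2\rfloor$ gives

$$\ln\sigma(p,n)\ge\frac{p-1}2\ln\frac{2n}p,\qquad\text{while}\qquad\ln R(p,n)\le(p-1)\ln\frac{4en}p\le4(p-1)\ln\frac{2n}p .$$

This proves the claim in all cases. ∎

The next lemma is the main step. At the cost of a constant factor in the dimension, it multiplies the exponent by nearly $r$. The constant depends on neither $p$ nor $r$.

**Lemma 6** *If $K\ge20$ and $m\ge1$ are integers and $n\ge2K^3m$, then*

$$\sigma(p^r,n)\ge\sigma(p,m)^{(1-10/K)r}.$$

The idea is to make one equation over $\mathbb F_q$ imply nearly $r$ separately chosen equations over $\mathbb F_p$. For commutative $\mathbb F_p$-algebras $A$ and $B$, write $A\preceq_J B$ if there are $\mathbb F_p$-linear maps $\phi,\phi':A\to B^J$ and $\psi:B\to A$ such that

$$\psi\big(\phi(x)\cdot\phi'(z)\big)=xz\qquad\text{for all }x,z\in A .$$

We regard $\mathbb F_p^h$ as an algebra under coordinatewise multiplication.

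**Lemma 7** *For every $p$, every $r$ and every integer $K\ge20$, there is an $h\ge(1-10/K)r$ such that $\mathbb F_p^h\preceq_{2K^3}\mathbb F_{p^r}$.*

**Proof:** See Appendix A. ∎

**Proof (of Lemma 6):** Let $J=2K^3$, and take $h,\phi,\phi',\psi$ from Lemma 7. For an $h\times m$ matrix $Z$ over $\mathbb F_p$, denote its rows by $Z_1,\dots,Z_h$. Define $\Phi(Z),\Phi'(Z)\in\mathbb F_q^{Jm}$ by applying $\phi$, respectively $\phi'$, to each column and concatenating the results. Summing the defining identity over the columns gives, for any two such matrices $W$ and $Z$,

$$\psi\big(\Phi(W)\cdot\Phi'(Z)\big)=(W_1\cdot Z_1,\dots,W_h\cdot Z_h).\tag{3}$$

In particular, $\Phi'$ is injective.

Let $S\subseteq\mathbb F_p^m$ be elusive, and put

$$S'=\{\Phi'(Z):Z_1,\dots,Z_h\in S\}.$$

Then $|S'|=|S|^h$. It suffices to find a reply, for $S'$, to each $\mathbf a\in\mathbb F_q^{Jm}$.

Suppose that $\mathbf a$ is outside the image of $\Phi'$. This image is an $\mathbb F_p$-subspace, so some $\mathbb F_p$-linear functional vanishes on it but not at $\mathbf a$. Every such functional has the form $\mathbf z\mapsto\mathrm{Tr}(\mathbf x\cdot\mathbf z)$, where $\mathrm{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_p$. For this $\mathbf x$, no $\mathbf z\in S'$ has $\mathbf x\cdot\mathbf z=\mathbf x\cdot\mathbf a$.

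Now suppose that $\mathbf a=\Phi'(A)$. For each $i$, let $W_i$ be a reply to the row $A_i$ for the set $S$, and put $\mathbf x=\Phi(W)$. If $\mathbf x\cdot\Phi'(Z)=\mathbf x\cdot\mathbf a$, then (3) gives $W_i\cdot Z_i=W_i\cdot A_i$ for every $i$. Each of these equations has at most one solution in $S$. So $\mathbf x$ is a reply. ∎

In characteristic two, we can reach the dimension bound in (1) exactly. That bound then supplies the replies.

**Lemma 8** *If $q=2^r$ and $n+1=2^j$, then $\sigma(q,n)\ge q^j=R(q,n)$.*

**Proof:** Let $E=\mathbb F_{q^j}$. For $s\in E$, define a function on $E$ by

$$\nu_s(t)=\prod_{i=0}^{j-1}\left(t^{q^i}-s^{q^i}\right).$$

This is the norm of $t-s$. It takes values in $\mathbb F_q$ and vanishes only at $t=s$.

The functions $\nu_s$ and the constant $1$ lie in the $E$-span of the $2^j$ functions $\prod_{i\in I}t^{q^i}$, where $I\subseteq\{0,\dots,j-1\}$. Matrix rank is unchanged by field extension, so their $\mathbb F_q$-span has dimension at most $n+1$. Choose a spanning list $1,v_1,\dots,v_n$ for it, and set

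$$\mathbf z(t)=(v_1(t),\dots,v_n(t))\in\mathbb F_q^n .$$

For each $s$ we can write $\nu_s(t)=\mathbf x_s\cdot\mathbf z(t)-b_s$. The hyperplane $H_s=\{\mathbf z:\mathbf x_s\cdot\mathbf z=b_s\}$ therefore contains $\mathbf z(t)$ exactly when $t=s$.

It follows that $S=\{\mathbf z(t):t\in E\}$ has $q^j$ members, and that the indicators of the $H_s$ are linearly independent. Since $q^j=(n+1)^r=R(q,n)$, fact (1) shows that these indicators span $U$. In particular, the constant $1$ is a linear combination of them. So every $\mathbf a\in\mathbb F_q^n$ lies on some $H_s$, and $\mathbf x_s$ is a reply to it. ∎

For large primes, we use a Cartesian product of subsets of $\mathbb F_p$, so that every point outside the set has a coordinate vector as a reply.

**Lemma 9** *For fixed $n\ge1$ and $d\ge3$, as $p\to\infty$, we have $\sigma(p,n)=\Omega\big(p^{(n+1)/2-n/d}\big)$.*

**Proof:** See Appendix B. ∎

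Our last lower bound concerns arbitrary classes.

**Lemma 10** *For $k\ge2$ and $M\ge1$, there is a class $F$ with $k$ labels such that $\mathrm{prop}_{\rm std}(F)\le M$ and $\mathrm{prop}_{\rm bandit}(F)\ge\sum_{j=1}^M(k-1)^j$.*

**Proof:** Let $X$ be the set of strings of length at most $M$ over $\{1,\dots,k-1\}$, including the empty string. Let $F=\{f_v:v\in X\}$, where

$$f_v(u)=\begin{cases}0&\text{if }u=v,\\ i&\text{if the string $ui$ is a prefix of $v$},\\ 1&\text{if $u$ is not a prefix of $v$}.\end{cases}$$

In the bandit model, the adversary answers the hypothesis $f_s$ with the input $s$ and reports a mistake. This excludes only $f_s$, so it forces $|X|-1=\sum_{j=1}^M(k-1)^j$ mistakes.

In the standard model, with target $f_v$, the learner maintains a prefix $s$ of $v$, initially empty, and proposes $f_s$. The functions $f_s$ and $f_v$ agree on proper prefixes of $s$ and on strings incomparable with $s$. A mistake on $s$ reveals the next symbol of $v$. A mistake on a proper extension $u$ of $s$ means that $f_v(u)\ne1$, so $u$ is a prefix of $v$. Every mistake therefore lets the learner lengthen $s$, and there are at most $M$ mistakes. ∎

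## 4. Upper bounds

For linear functions, the following bound holds for every algorithm that proposes only hypotheses not excluded by its earlier mistakes.

**Lemma 11** $\mathrm{prop}_{\rm bandit}(F_L(q,n))\le\min\{R(q,n)-1,\ 2q^{(n+1)/2}\}$.

**Proof:** Suppose that such an algorithm makes at least $m\ge1$ mistakes. Let $\mathbf a_1,\dots,\mathbf a_m$ be its hypotheses on the first $m$ of them, and let $H_1,\dots,H_m$ be the excluded hyperplanes. Let $\mathbf a_{m+1}$ be the target, and put $H_{m+1}=\mathbb F_q^n$. Then $\mathbf a_t\in H_t$ for all $t$, and $\mathbf a_s\notin H_t$ whenever $s>t$.

The values of the indicators of the $H_t$ at the points $\mathbf a_s$ form a triangular matrix with ones on the diagonal. These $m+1$ indicators are thus linearly independent, and (1) gives $m+1\le R(q,n)$.

For the other bound, let $b=\lceil m/2\rceil$, and let $C$ count the hyperplanes among $H_1,\dots,H_b$ that contain a uniformly random point. These hyperplanes are distinct, so any two of the membership events are independent or disjoint. Hence $\mathbf E(C)=b/q$ and $\mathbf{Var}(C)\le b/q$. Chebyshev's inequality gives $\mathbf{Pr}(C=0)\le q/b$.

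The distinct points $\mathbf a_{b+1},\dots,\mathbf a_{m+1}$ all have $C=0$. Therefore

$$m^2/4\le b(m+1-b)\le q^{n+1}.$$

∎

For general classes we use the cloning idea of Auer and Long (1999), trying the copies one at a time in place of a vote.

**Lemma 12** *If $F$ has $k$ labels and $\mathrm{prop}_{\rm std}(F)=M$, then $\mathrm{prop}_{\rm bandit}(F)\le\sum_{j=1}^M(k-1)^j$.*

**Proof:** Keep a list of copies of an optimal proper algorithm for the standard model, starting with one fresh copy. Propose the hypothesis of the first copy, and ignore rounds in which it is right.

When it errs on $x$, remove that copy. If it had received fewer than $M$ examples, replace it with $k-1$ clones, giving each the input $x$ with a different one of the remaining labels. Discard any clone whose examples are inconsistent with $F$.

Some copy on the list has always received only true labels. Indeed, every example that such a copy received was a mistake for it. So if it errs again, it had received fewer than $M$ examples, and one of its clones gets the true label.

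At most $\sum_{j=0}^M(k-1)^j$ copies are ever created. Each mistake removes one, and the list is never empty. ∎

## 5. Putting it together

**Proof (of Theorem 1):** Lemmas 4 and 11 give $\sigma(q,n)\le N(q,n)\le R(q,n)$. Part (b) now follows from Lemma 8.

For the general lower bound, let $K=20$ and $J=2K^3$. If $n<J$, then (2) gives $\sigma(q,n)\ge q\ge R(q,n)^{1/J}$. Otherwise let $m=\lfloor n/J\rfloor$, so that $n\le2Jm$. By Lemma 6, Lemma 5 and (2),

$$\sigma(q,n)\ge\sigma(p,m)^{r/2}\ge R(q,m)^{1/36}\ge R(q,n)^{1/(72J)}.$$

For (a), let $K=\lceil\ln y\rceil$, and assume that $y$ is large enough that $K\ge20$ and $y\ge4K^3$. Then $m=\lfloor n/(2K^3)\rfloor$ satisfies $m\ge n/(4K^3)\ge p-1$. By Lemmas 6 and 5,

$$\ln\sigma(q,n)\ge\left(1-\frac{10}K\right)r\ln\binom m{p-1}\ge\left(1-\frac{10}K\right)r(p-1)\ln\frac y{4K^3}.$$

On the other hand, $\ln R(q,n)\le r(p-1)\ln(2ey)$. Dividing proves (a). ∎

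**Proof (of Theorem 2):** Lemmas 4, 5 and 11 give $\binom n{p-1}\le N(p,n)\le\binom{n+p-1}{p-1}$, which proves the first statement. The second follows from Lemmas 4, 9 and 11, since $d$ may be arbitrarily large. ∎

**Proof (of Theorem 3):** Combine Lemmas 10 and 12. The class in Lemma 10 has $\mathrm{prop}_{\rm std}(F)$ exactly $M$, since a smaller value would contradict Lemma 12. ∎

## 6. Two open problems

In each limit that we determined, $\ln N/\ln R$ is at least $1/2$. Is $N(q,n)\ge R(q,n)^{1/2-o(1)}$ whenever $R(q,n)\to\infty$? The case of a prime $q$ near $n^2$ is not settled by our bounds.

For $q$ a power of two, Lemma 8 and Theorem 1 place $N(q,n)$ between $q^{\lfloor\log_2(n+1)\rfloor}$ and $q^{\log_2(n+1)}$. What is the exponent for $n=4$?

## References

D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150, 1990.

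P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332, 1946.

A. R. Block, H. K. Maji, and H. H. Nguyen. Secure computation with constant communication overhead using multiplication embeddings. In *INDOCRYPT*, 2018.

A. Blokhuis and G. E. Moorhouse. Some $p$-ranks related to orthogonal spaces. *Journal of Algebraic Combinatorics*, 4:295–316, 1995.

M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

A. A. Bruen and J. A. Thas. Hyperplane coverings and blocking sets. *Mathematische Zeitschrift*, 181:407–409, 1982.

I. Cascudo, R. Cramer, C. Xing, and C. Yuan. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*, 2018.

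D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. *Journal of Complexity*, 4:285–316, 1988.

A. Cossidente and O. H. King. Twisted tensor product group embeddings and complete partial ovoids on quadrics in $PG(2^t-1,q)$. *Journal of Algebra*, 273:854–868, 2004.

Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 40(4):1154–1178, 2011.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

K. Friedl, G. Ivanyos, F. Magniez, M. Santha, and P. Sen. Hidden translation and orbit coset in quantum computing. In *STOC*, 2003.

A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61(2):248–273, 1996.

J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. arXiv:2101.06891, 2021.

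Z. Hunter, C. Pohoata, J. Verstraëte, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 808:159–163, 2020.

C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

K. J. C. Smith. On the $p$-rank of the incidence matrix of points and hyperplanes in a finite projective geometry. *Journal of Combinatorial Theory*, 7:122–129, 1969.

H. Stichtenoth. *Algebraic Function Fields and Codes*. Springer, second edition, 2009.

## Appendix A. Proof of Lemma 7

The relation $\preceq_J$ persists when $J$ increases, by padding with zeros. It has three further properties.

1. If $A\preceq_J B$ and $B\preceq_{J'}C$, then $A\preceq_{JJ'}C$. This follows by composing the maps and using linearity.
2. If $A_i\preceq_J B_i$ for each $i$, then $\prod_iA_i\preceq_J\prod_iB_i$.
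3. $\mathbb F_p^s\preceq_s\mathbb F_{p^s}$. Given a basis $\beta_1,\dots,\beta_s$, let $\phi(x)=(x_i)_i$ and $\phi'(z)=(z_i\beta_i)_i$, and let $\psi$ return coordinates in this basis.

Property 3 needs an inner product whose length grows with the field. We use interpolation to reduce to fields of bounded degree.

We use the following standard facts about a function field of genus $g$ with full constant field $\mathbb F_p$ (Stichtenoth, 2009, Chapters 1 and 5).

- There is a divisor of any prescribed degree whose support avoids a given finite set of places.
- The Riemann–Roch space $\mathcal L(G)$ is zero if $\deg G<0$. It has dimension $\deg G+1-g$ if $\deg G\ge2g-1$.
- There is a place of degree $s$ whenever $2g+1\le p^{(s-1)/2}(\sqrt p-1)$.

We also use the tower of Garcia and Stichtenoth (1996). For $\ell=p^a$ and $m\ge1$, the equations

$$x_{i+1}^\ell+x_{i+1}=\frac{x_i^\ell}{x_i^{\ell-1}+1}\qquad(1\le i<m)$$

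define a geometrically irreducible curve whose smooth model has genus less than $\ell^m$ and at least $(\ell-1)\ell^m$ points over $\mathbb F_{\ell^2}$. The equations have coefficients in $\mathbb F_p$. They therefore give a function field with full constant field $\mathbb F_p$ and genus less than $\ell^m$, in which the places of degree dividing $2a$ have total degree at least $(\ell-1)\ell^m$.

**Lemma 13** *Consider a function field of genus $g$ with full constant field $\mathbb F_p$. Let $Q$ be a place of degree $s$. Let $\mathcal P$ be a set of other places, each of degree at most $\delta$, with total degree $h$. If*

$$h+h/K+\delta+4g\le s,$$

*then $\prod_{P\in\mathcal P}\mathbb F_{p^{\deg P}}\preceq_K\mathbb F_{p^s}$.*

**Proof:** Identify the fields in the statement with the residue fields of the places. Divide $\mathcal P$ into groups $\mathcal P_1,\dots,\mathcal P_K$ by adding each place in turn to a group of least total degree. The largest total degree $w$ of a group is then at most $h/K+\delta$.

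Choose divisors $G$ and $G'$ of degrees $w+2g-1$ and $h+2g-1$, with supports avoiding $\mathcal P$ and $Q$. By the dimension formula, evaluation of $\mathcal L(G)$ at the places of any one group is surjective. So is evaluation of $\mathcal L(G')$ at all of $\mathcal P$.

Let $x$ and $z$ belong to the product of the residue fields of $\mathcal P$. For each $j$, choose $f_j\in\mathcal L(G)$ agreeing with $x$ on $\mathcal P_j$. Choose $f'_j\in\mathcal L(G')$ agreeing with $z$ on $\mathcal P_j$ and vanishing on the rest of $\mathcal P$. Using fixed linear right inverses of the evaluation maps makes these choices linear in $x$ and $z$. Put

$$\phi(x)=(f_j(Q))_{j\le K},\qquad\phi'(z)=(f'_j(Q))_{j\le K}.$$

The function $f=\sum_jf_jf'_j$ belongs to $\mathcal L(G+G')$. It agrees with $xz$ on all of $\mathcal P$, and $f(Q)=\phi(x)\cdot\phi'(z)$.

Since $\deg(G+G')=h+w+4g-2<s$, evaluation at $Q$ is injective on $\mathcal L(G+G')$. Hence there is a linear map $\psi$ on $\mathbb F_{p^s}$ that sends $u(Q)$ to $(u(P))_{P\in\mathcal P}$ for every $u\in\mathcal L(G+G')$. This map has the required property. ∎

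**Proof (of Lemma 7):** If $r\le K^3$, use property 3. So assume that $r>K^3$. We first find integers $s$ and $h_0$ such that

$$s\le r/K,\qquad p^s\ge2r,\qquad h_0\ge(1-7/K)s,\qquad\mathbb F_p^{h_0}\preceq_{2K^2}\mathbb F_{p^s}.\tag{4}$$

If $p^{K^2}\ge2r$, property 3 lets us take $s=h_0=K^2$.

Otherwise, let $\ell=p^a$ be the least power of $p$ that is at least $K$. Then $a\le K$, so $2r>\ell^K$ and $r\ge\ell^{19}$. Let $s=\ell^{m+1}$ be the largest power of $\ell$ not exceeding $r/K$. Then $s>r/\ell^2$, which gives both $s\ge\ell^{17}$ and $s\ge\sqrt r$. In particular,

$$p^s\ge2^s\ge2s^2\ge2r .$$

Take the Garcia–Stichtenoth field with parameters $\ell$ and $m$. Its genus satisfies $g<s/\ell\le s/K$. It has a place of degree $s$, because $2g+1\le s\le2^{(s-1)/2}(\sqrt2-1)$.

Its places of degree at most $2K$ have total degree at least $(1-1/K)s$, and $2K\le s/K$. We can therefore select some of them with total degree $h_0$ between $(1-7/K)s$ and $(1-6/K)s$. For this selection,

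$$h_0+\frac{h_0}K+2K+4g\le\left(1-\frac6K+\frac1K+\frac1K+\frac4K\right)s=s .$$

Properties 2 and 3 and Lemma 13 give

$$\mathbb F_p^{h_0}\preceq_{2K}\prod_P\mathbb F_{p^{\deg P}}\preceq_K\mathbb F_{p^s}.$$

By property 1, (4) holds in this case too.

Finally, apply Lemma 13 to the rational function field, which has genus zero and places of every degree. The monic irreducible polynomials of degree $s$ have total degree at least $p^s/2\ge r$. Since $s\le r/K$, we can select $t$ of them with

$$(1-3/K)r\le ts\le(1-2/K)r .$$

Then $ts+ts/K+s\le r$, so $(\mathbb F_{p^s})^t\preceq_K\mathbb F_{p^r}$. Together with (4) and properties 1 and 2, this gives $\mathbb F_p^{th_0}\preceq_{2K^3}\mathbb F_{p^r}$, where

$$th_0\ge(1-7/K)(1-3/K)r\ge(1-10/K)r .$$

∎

## Appendix B. Proof of Lemma 9

We first find a ring of bounded complexity that maps onto $\mathbb F_p$. Assume that $p$ exceeds the first $d+1$ primes. The $d$th powers have index at most $d$ in $\mathbb F_p^*$, so two of these primes, $u$ and $v$, lie in the same coset. Then $D=vu^{d-1}$ equals $\theta^d$ modulo $p$ for some $\theta$, and $D$ is bounded in terms of $d$ alone.

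By Eisenstein's criterion at $v$, the ring $\mathcal O=\mathbb Z[\xi]/(\xi^d-D)$ is an integral domain. Sending $\xi$ to $\theta$ defines a surjective homomorphism $\pi:\mathcal O\to\mathbb F_p$. We identify $\mathcal O$ with $\mathbb Z^d$ through the basis $1,\xi,\dots,\xi^{d-1}$.

We claim that

$$\gamma\ne0\ \text{ and }\ (dD\|\gamma\|_\infty)^d<p\quad\Longrightarrow\quad\pi(\gamma)\ne0.\tag{5}$$

Indeed, multiplication by $\gamma$ has a nonsingular integer matrix with entries at most $D\|\gamma\|_\infty$ in absolute value. The index of $\gamma\mathcal O$ in $\mathcal O$ is the absolute value of its determinant, which is less than $p$. So $\gamma\mathcal O$ cannot lie in $\ker\pi$, whose index is $p$.

Let $\tau(\gamma)$ be the coefficient of $\xi^{d-1}$ in $\gamma$, and let $\alpha^*$ be $\alpha$ with its $d$ coefficients reversed. Before reduction, $\alpha^*\beta$ has degree at most $2d-2$, so reduction does not change its coefficient of $\xi^{d-1}$. Thus $\tau(\alpha^*\beta)$ is the Euclidean inner product of $\alpha$ and $\beta$.

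Let $L$ be the largest integer with $nd^2D^2L^2<p^{1/d}$. Then $L=\Omega(p^{1/(2d)})$. By the pigeonhole principle, there is a set $A\subseteq\{1,\dots,L\}^d$ of at least $L^{d-2}/d$ vectors with the same Euclidean length. Let

$$B=\{1,\dots,L^2\}^{d-1}\times\{0\},\qquad S=\pi(A)^{n-1}\times\pi(B).$$

Note that $\tau$ vanishes on $B$.

If $\mathbf a\notin S$, some coordinate of $\mathbf a$ lies outside the corresponding factor of $S$, and that coordinate vector is a reply.

If $\mathbf a\in S$, write it as the image of a tuple $(\alpha_1,\dots,\alpha_n)\in A^{n-1}\times B$, and take

$$\mathbf x=(\pi(\alpha_1^*),\dots,\pi(\alpha_{n-1}^*),1).$$

Let $\mathbf z$ be the image of a different tuple $(\beta_1,\dots,\beta_n)\in A^{n-1}\times B$. Then $\mathbf x\cdot(\mathbf a-\mathbf z)=\pi(\gamma)$, where

$$\gamma=\sum_{i<n}\alpha_i^*(\alpha_i-\beta_i)+(\alpha_n-\beta_n).$$

Since the members of $A$ have equal length,

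$$\tau(\gamma)=\frac12\sum_{i<n}\|\alpha_i-\beta_i\|_2^2 .$$

Either this is positive, or $\gamma=\alpha_n-\beta_n\ne0$. So $\gamma\ne0$ in both cases. Also $\|\gamma\|_\infty\le ndDL^2$, and hence (5) gives $\mathbf x\cdot\mathbf a\ne\mathbf x\cdot\mathbf z$.

This shows both that $S$ is elusive and that different tuples have different images. Therefore

$$|S|=|A|^{n-1}|B|\ge d^{1-n}L^{d(n+1)-2n}=\Omega\big(p^{(n+1)/2-n/d}\big).$$

∎
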